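# THE VISCOSITY APPROXIMATION METHOD AND THE FIXED POINT PROPERTY IN BANACH LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity approximation method (VAM) for an accretive operator in a Banach lattice that has a uniformly Gâteaux differentiable norm and the subsequence splitting property (finite cotype suffices for the latter). Neither reflexivity nor the existence of a zero is assumed. Under the usual range and parameter conditions, the iterates are bounded if and only if the operator has a zero, and they then converge strongly. The main step is to prove that every such lattice has the fixed point property for nonexpansive mappings. In particular, $L^1[0,1]$ can be renormed to have the fixed point property. An example shows that uniform Gâteaux differentiability alone does not ensure convergence.

**Keywords.** Accretive operator; Banach lattice; Fixed point property; Renorming; Viscosity approximation method.

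## 1. Introduction

Let $A$ be an accretive operator in a real Banach space $X$, with resolvents $J^A_\lambda$, and let $C$ be a nonempty closed convex set such that
$$\overline{D(A)}\subset C\subset R(I+\lambda A),\qquad \lambda>0. \tag{1.1}$$
Given $x_0\in C$ and a contraction $f:C\to C$ with constant $\alpha<1$, the viscosity approximation method (VAM) [1, 2, 3] seeks a zero of $A$ through the iteration
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J^A_{\lambda_n}x_n, \tag{1.2}$$
where
$$\alpha_n\in(0,1],\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \inf_n\lambda_n>0. \tag{1.3}$$
Xu, Altwaijry, Alzughaibi and Chebbi extended a theorem of Aoyama and Toyoda [4] as follows. We abbreviate "uniformly Gâteaux differentiable" to UG.

**Theorem 1.1.** [1, Theorem 3.1] *Let $X$ be uniformly convex with a UG norm. If (1.1) and (1.3) hold and $A^{-1}0\ne\emptyset$, then (1.2) converges strongly to a zero of $A$.*

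In [1, Theorem 3.2], uniform convexity is traded for further conditions on the parameters, which leaves a UG norm as the only hypothesis on the space. However, the underlying results on the convergence of resolvents [5, 6] use reflexivity, and Example 5.2 below shows that some additional hypothesis is needed. This suggests a question.

*In which nonreflexive spaces is a UG norm enough? Can one also drop the assumption that a zero exists, so that bounded VAM iterates always converge?*

The choice $A=I-T$ shows that a space in which bounded iterates always converge has the *fixed point property* (FPP): every nonexpansive self-mapping $T$ of a nonempty bounded closed convex set has a fixed point.

A recent preprint [7] proves the FPP for all reflexive spaces. Among nonreflexive spaces, it is known for Lin's renorming of $\ell^1$ [8], for certain Nakano sequence spaces [9], and for a renorming of $c_0$ [10]. See also the preprint [11], whose examples may overlap with ours. In the usual norm of $L^1[0,1]$, the FPP fails on a weakly compact set [12] and in every nonreflexive subspace [13]. Hernández Linares and Japón obtained positive renorming results for subspaces of $L^1$ whose ball is compact in measure [14], and for affine mappings [15]. To our knowledge, it has remained open whether $L^1[0,1]$ itself can be renormed to have the FPP.

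Our aim is to answer the question for a large class of Banach lattices.

**Theorem 1.2.** *Let $X$ be a Banach lattice with a UG norm and the subsequence splitting property. Then $X$ has the FPP. Under (1.1) and (1.3), the sequence (1.2) is bounded if and only if $A^{-1}0\neq\emptyset$, and in that case it converges strongly to a zero of $A$.*

The splitting property, recalled in Section 2, holds in every lattice of finite cotype. Thus *every* equivalent UG lattice norm on $L^1[0,1]$ or $\ell^1$ has the FPP, and we shall deduce that every separable Banach lattice of finite cotype can be renormed to have it.

Section 2 collects the tools. The two assertions of Theorem 1.2 are proved in Sections 3 and 4. Section 5 contains consequences and examples, and Section 6 a short summary.

## 2. Preliminaries

**2.1. Smoothness and duality maps.** The norm of $X$ is UG if, for every $v\in X$,
$$\sup_{\|x\|=1}\big(\|x+hv\|+\|x-hv\|-2\big)=o(h)\qquad(h\downarrow0).$$
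It suffices to check this for a dense set of $v$. Equivalently, the normalized duality map $J$ is single-valued and norm-to-weak* uniformly continuous on bounded sets [16]. We put $j(x)=J(x)/\|x\|$ and $j(0)=0$.

**2.2. Accretive operators.** Accretivity means that $\|x-x'\|\le\|x-x'+\lambda(v-v')\|$ for $v\in Ax$, $v'\in Ax'$ and $\lambda>0$. Under (1.1), $J_\lambda^A=(I+\lambda A)^{-1}$ is a nonexpansive self-mapping of $C$ with fixed point set $A^{-1}0$, and
$$\|x-J_1^Ax\|\le\|v\|,\qquad v\in Ax. \tag{2.1}$$

**2.3. Banach lattices.** A Banach lattice has the *subsequence splitting property* (SSP) if it is order continuous and every bounded sequence has a subsequence of the form $g_n+h_n$, where the $h_n$ are pairwise disjoint and $\{g_n\}$ is almost order bounded. The last condition means that for each $\varepsilon>0$ there is $e\geq0$ with $\sup_n\|(|g_n|-e)^+\|\le\varepsilon$.

The following spaces have the SSP:

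- Banach lattices of finite cotype, such as $L^1$ (see [17]);
- rearrangement invariant spaces on $[0,1]$ that do not contain $c_0$ [17];
- spaces with a $1$-unconditional basis that do not contain $c_0$, by bounded completeness and a gliding hump argument.

An order continuous Banach lattice with a weak unit can be represented as an ideal of functions on a probability space, with continuous inclusions $L^\infty\subset X\subset L^1$. Its dual then consists of integrable functions, acting by integration [18, Theorem 1.b.14]. We call such an $X$ a *function lattice*, and write $\|\cdot\|_1$ for the $L^1$ norm. For $x\in X$, $\varphi\in X^*$ and $L\ge0$,
$$\int|x||\varphi|\le L\|\varphi\|_1+\|\varphi\|\,\|(|x|-L)^+\|. \tag{2.2}$$
For $0\le s\le t\le\infty$ with $s$ finite, put $x^{[s,t]}=(|x|\wedge t-s)^+$.

**Lemma 2.1.** *Let $X$ be a function lattice with the SSP.*

(i) *For every bounded family $(x_\gamma)$ and every ultrafilter $\mathcal V$ on its index set,*
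$$\lim_{s\to\infty}\ \sup_{s\le t<\infty}\ \lim_{\mathcal V}\|x_\gamma^{[s,t]}\|=0.$$

(ii) *The $2$-convexification $Y=\{y:y^2\in X\}$, with norm $\|y\|_Y=\|y^2\|^{1/2}$, is reflexive.*

*Proof.* If (i) fails, there are $\varepsilon>0$ and finite $t_i\ge s_i\to\infty$ with $\lim_{\mathcal V}\|x_\gamma^{[s_i,t_i]}\|>\varepsilon$. Choose members $x_n$ of the family with $\|x_n^{[s_i,t_i]}\|>\varepsilon$ for all $i\le n$, and split a subsequence as $g_n+h_n$. Then
$$x_n^{[s,t]}\le(|g_n|-s)^++|h_n|\wedge t.$$
The first term is uniformly small in norm for large $s$. For fixed $t$, the second tends to zero by disjointness and order continuity. This is a contradiction.

For (ii), let $0\le x_n\uparrow x$ almost everywhere, with $\{x_n\}$ bounded in $X$. Order continuity gives $x_n\wedge t\to x\wedge t$ in $X$. By (i), $x\wedge t$ is Cauchy as $t\to\infty$. Hence $x\in X$ and $x_n\to x$. It follows that bounded increasing positive sequences also converge in $Y$, so $Y$ has no sublattice isomorphic to $c_0$. Disjoint vectors satisfy $\|\sum y_i\|_Y^2\le\sum\|y_i\|_Y^2$, so $Y$ has no sublattice isomorphic to $\ell^1$. These two facts imply reflexivity [18, Theorem 1.c.5]. □

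**2.4. Tools for iterated limits.** Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. An *array* is a bounded function of finitely many ordered variables $n_1,\dots,n_k\in\mathbb N$. We write
$$\operatorname{Lim}=\lim_{n_1\to\mathcal U}\cdots\lim_{n_k\to\mathcal U},\qquad \rho(a,b)=\operatorname{Lim}\|a-b\|.$$
This is the limit along an ultrafilter on $\mathbb N^k$, and "eventually" will mean on a member of that ultrafilter. Inserting variables on which an array does not depend leaves its limit unchanged.

A pair of arrays $(a,b)$ is *split* if, for each $i$, at least one of $a,b$ does not depend on $n_i$. Their variables may be interlaced in any order.

In the next two lemmas, $X$ is a function lattice with the SSP. Put
$$\theta_a(L)=\sup_{L\le t<\infty}\operatorname{Lim}\|a^{[L,t]}\|,\qquad \sigma_L(a,b)=\operatorname{Lim}\|(|a|\wedge|b|-L)^+\|.$$
By Lemma 2.1, $\theta_a(L)\to0$ as $L\to\infty$. Also $|\theta_a(L)-\theta_{a'}(L)|\le\rho(a,a')$.

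**Lemma 2.2.** *If $(a,b)$ is split and $0\le L\le t<\infty$, then*
$$\sigma_L(a,b)\le\theta_a(L),\qquad \sigma_L(a,b)\le\operatorname{Lim}\|b^{[L,t]}\|+\theta_a(t).$$

*Proof.* We first show that $\sigma_t(a,b)\to0$ as $t\to\infty$. Let $\varepsilon>0$, and choose $c_i\in\{a,b\}$ independent of $n_i$. We select levels $t_0\le t_1\le\dots\le t_k=\infty$, with $t_{i-1}$ depending only on $n_1,\dots,n_{i-1}$. For $i<k$, Lemma 2.1(i) allows us to require
$$\sup_{t_{i-1}\le t<\infty}\ \lim_{n_{i+1}\to\mathcal U}\cdots\lim_{n_k\to\mathcal U}\|c_i^{[t_{i-1},t]}\|\le\varepsilon/k.$$
For $i=k$, order continuity allows us to require $\|(|c_k|-t_{k-1})^+\|\le\varepsilon/k$.

Since $t_i$ does not depend on $n_{i+1},\dots,n_k$, we have $\operatorname{Lim}\|c_i^{[t_{i-1},t_i]}\|\le\varepsilon/k$ for every $i$. Moreover,
$$(|a|\wedge|b|-t_0)^+=\sum_{i=1}^k(|a|\wedge|b|)^{[t_{i-1},t_i]}\le\sum_{i=1}^kc_i^{[t_{i-1},t_i]}.$$
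Thus $\sigma_{t_0}(a,b)\le\varepsilon$, as required.

For either $c=a$ or $c=b$, we have $\sigma_L(a,b)\le\operatorname{Lim}\|c^{[L,t]}\|+\sigma_t(a,b)$. Taking $c=a$ and $t\to\infty$ gives the first assertion. Taking $c=b$ then gives the second. □

The next proof adapts Kalton's argument for interlacing graphs [19].

**Lemma 2.3.** *If $(a,b)$ is split and takes values in the unit ball of $X$, then there is $\bar x\in X$ with $\operatorname{Lim}\|a-\bar x\|\le\sqrt{8\rho(a,b)}$.*

*Proof.* The bijection $S:X\to Y$, $Sx=\operatorname{sgn}(x)|x|^{1/2}$, satisfies
$$|Sx-Sx'|^2\le2|x-x'|,\qquad |x-x'|\le|Sx-Sx'|\,(|Sx|+|Sx'|).$$
Hence, on the unit ball,
$$\tfrac12\|x-x'\|\le\|Sx-Sx'\|_Y\le\sqrt{2\|x-x'\|}.$$
Let $S\bar x$ be the iterated weak limit of $Sb$ in the reflexive space $Y$. Then $\|\bar x\|\le1$. Choose a functional $\varphi$ in the unit ball of $Y^*$ that norms $Sa-S\bar x$, as a function of the value of $a$.

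In $\langle Sb-S\bar x,\varphi\rangle$, each variable occurs in at most one factor. We may therefore take weak limits one variable at a time, beginning with $n_k$, and obtain $\operatorname{Lim}\langle Sb-S\bar x,\varphi\rangle=0$. Consequently,
$$\operatorname{Lim}\|Sa-S\bar x\|_Y=\operatorname{Lim}\langle Sa-Sb,\varphi\rangle\le\sqrt{2\rho(a,b)}.\qquad\square$$

## 3. The Fixed Point Property

In the four lemmas below, $X$ is a function lattice with the SSP and a UG norm. The set $K\subset X$ is closed and convex, with $0\in K$ and $\operatorname{diam}K\le1$, and $T:K\to K$ is nonexpansive.

The resolvents $R_n=(I+n(I-T))^{-1}:K\to K$ are nonexpansive and satisfy
$$\|R_nx-TR_nx\|\le1/n,\qquad \|R_nx-x\|\le n\|x-Tx\|.$$
Call a $K$-valued array $a$ *approximating* if $\operatorname{Lim}\|a-Ta\|=0$. A split pair of approximating arrays is *admissible*; an example is $(R_{n_1}0,R_{n_2}0)$. Define
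$$d=\inf\{\rho(a,b):(a,b)\text{ is admissible}\}.$$
Our goal is $d=0$, so **we assume $d>0$ in the four lemmas**.

Let $x$ be a $K$-valued array and $c$ an approximating array. If $n$ is a new variable, placed *outermost* in $\operatorname{Lim}$, then $R_nx$ is approximating and
$$\rho(R_nx,c)\le\rho(x,c). \tag{3.1}$$
Indeed, for fixed $n$ the inner limit of $\|R_nc-c\|$ is zero.

A *move of length* $h\in(0,1)$ replaces an array $a$ by $a'=R_n((1-h)a)$, with a new outermost variable $n$. If $(a,b)$ is admissible, then so is $(a',b)$, and (3.1) gives
$$\rho(a',a)\le h,\qquad d\le\rho(a',b)\le\rho((1-h)a,b). \tag{3.2}$$
The same holds with the roles of $a$ and $b$ exchanged.

Say that $\varphi\in X^*$ is *$\delta$-norming* for $z$ if $\|\varphi\|\le1$ and $\langle z,\varphi\rangle\ge\|z\|-\delta$. For example, $j(z')$ is $2\|z'-z\|$-norming for $z$. Let $\omega(\delta)$ be the supremum of $\|\varphi-\psi\|_1$ over all $\varphi,\psi$ that are $\delta$-norming for a common $z$ with $\|z\|\ge d/2$.

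**Lemma 3.1.** *We have $\omega(\delta)\to0$ as $\delta\downarrow0$.*

*Proof.* For such $\varphi,\psi,z$, choose a function $s$ with values $\pm1$ and $s(\varphi-\psi)=|\varphi-\psi|$. Multiplication by $s$ is an isometry of $X$. Thus, for $h>0$,
$$\begin{aligned}h\|\varphi-\psi\|_1&=\langle z+hs,\varphi\rangle+\langle z-hs,\psi\rangle-\langle z,\varphi+\psi\rangle\\&\le\|sz+h\mathbf 1\|+\|sz-h\mathbf 1\|-2\|sz\|+2\delta.\end{aligned}$$
Divide by $h$, take the supremum, and let first $\delta$ and then $h$ tend to zero. The conclusion follows from the UG property in the direction $\mathbf 1$. □

For an admissible pair $(a,b)$, let $E=\{|a|\ge|b|\}$ and put
$$z=a-b,\qquad x=\mathbf 1_Ez,\qquad y=\mathbf 1_{E^c}z,\qquad w=\mathbf 1_Eb+\mathbf 1_{E^c}a. \tag{3.3}$$
Then $z=x+y$, $a=w+x$, $b=w-y$ and $|w|=|a|\wedge|b|$. Define
$$\Delta(a,b)=\operatorname{Lim}\big(2\|z\|-\|x\|-\|y\|\big)\ge0.$$

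To *move an array along a partition* of a compact interval is to perform one move for each subinterval, from left to right, with the length of that subinterval. When several arrays are moved along their own partitions, we order all the moves by their right endpoints, and resolve ties by a fixed order of the arrays.

**Lemma 3.2.** *Let $(a,b)$ be admissible and let $\varepsilon>0$. Every partition of a compact interval has a refinement $P$ with the following property. Suppose that $a$ is moved along $P$ and $b$ along any refinement of $P$. Then, over each subinterval of $P$ of length $h$, the increment of $\rho$ is at most $h(\varepsilon-\Delta)$, where $\Delta$ is evaluated at the start of that subinterval.*

*Proof.* Consider one subinterval, of length $h$. Denote the pair at its start again by $(a,b)$, use the notation (3.3), and fix $L\ge0$. Put
$$\gamma=\operatorname{Lim}\langle w,j(z)\rangle,\qquad \eta=8h+L\omega(7h)+2\theta_a(L).$$
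Every pair $(\tilde a,\tilde b)$ that occurs during this subinterval satisfies $\rho(\tilde a,a)\le h$ and $\rho(\tilde b,b)\le h$. For $0<s\le h$, let $\varphi$ be either $j((1-s)\tilde a-\tilde b)$ or $j(\tilde a-(1-s)\tilde b)$. Eventually $\|z\|\ge d/2$ and $\varphi$ is $7h$-norming for $z$. Hence, eventually,
$$\langle x,\varphi\rangle\ge\|z\|-\|y\|-7h,\qquad \langle y,\varphi\rangle\ge\|z\|-\|x\|-7h.$$
By (2.2) and Lemma 2.2,
$$|\operatorname{Lim}\langle w,\varphi\rangle-\gamma|\le L\omega(7h)+2\theta_a(L).$$

For the first choice of $\varphi$, we have $\|(1-s)\tilde a-\tilde b\|\le\|\tilde a-\tilde b\|-s\langle\tilde a,\varphi\rangle$. Since $a=w+x$, (3.2) shows that the increment of $\rho$ in a move of $\tilde a$ of length $s$ is at most
$$s\big(\eta-\gamma-\operatorname{Lim}(\|z\|-\|y\|)\big).$$
For the second choice, $\|\tilde a-(1-s)\tilde b\|\le\|\tilde a-\tilde b\|+s\langle\tilde b,\varphi\rangle$. Since $b=w-y$, the increment in a move of $\tilde b$ of length $s$ is at most
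$$s\big(\eta+\gamma-\operatorname{Lim}(\|z\|-\|x\|)\big).$$
Each array is moved by total length $h$, so the terms containing $\gamma$ cancel. The total increment is at most $h(2\eta-\Delta)$.

It remains to arrange that $2\eta\le\varepsilon$. Refine the given partition into blocks of length at most $\varepsilon/16$, and treat them from left to right. At the start of a block, choose $L$ with $\theta_a(L)\le\varepsilon/16$ for the current array $a$. Then $\theta_a(L)\le\varepsilon/8$ throughout the block, however it is subdivided. Subdivide it into lengths $h<1$ with $8h+L\omega(7h)\le\varepsilon/4$. These choices involve only $a$ and its moves. □

**Lemma 3.3.** *Let $\delta>0$. If $(a,b)$ is admissible and $\rho(a,b)<d+\delta^2/10$, then*
$$\operatorname{Lim}\|j(a-b)\|_1\le3\omega(\delta).$$

*Proof.* Apply Lemma 3.2 on an interval of length $\delta/5$, with $\varepsilon=\delta/2$. Since $\rho$ cannot fall below $d$, some pair $(a',b')$ that occurs satisfies $\Delta(a',b')<\delta$. Use the notation (3.3) for this pair.

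Eventually $\|x\|,\|y\|\ge\|z\|-\delta$. Then $\varphi=\mathbf 1_Ej(x)$ and $\psi=\mathbf 1_{E^c}j(y)$ are both $\delta$-norming for $z$. They are disjoint, so $\|\varphi\|_1\le\|\varphi-\psi\|_1\le\omega(\delta)$. It follows that $\|j(z)\|_1\le2\omega(\delta)$ eventually.

Finally, $\operatorname{Lim}\|z-(a-b)\|\le2\delta/5$. Thus $j(a-b)$ is eventually $\delta$-norming for $z$, and the assertion follows. □

**Lemma 3.4.** *There are partitions $P_k$ of $[-k,0]$ such that the arrays $c_k$, obtained by moving the constant $0$ along $P_k$, satisfy*
$$\rho(c_k,c_l)\le d+2/k+3e^{-k},\qquad k<l.$$
*Here the moves are ordered as above, with the smaller index first in case of ties.*

*Proof.* Let $P_0=\{0\}$. Given $P_{k-1}$, choose an admissible pair with $\rho(a,b)\le d+1/k$. Let $P_k$ be the refinement of $P_{k-1}\cup\{-k\}$ given by Lemma 3.2 for this pair and $\varepsilon=k^{-2}$.

For $l>k$, move $a$ along $P_k$ and $b$ along $P_l\cap[-k,0]$. The resulting arrays satisfy $\rho(a^*,b^*)\le d+2/k$. Let $c'$ be obtained by moving $0$ along $P_l\cap[-k,0]$, and use the same variables for corresponding moves. Each mapping $x\mapsto R_n((1-h)x)$ is a $(1-h)$-contraction of $K$. Hence $\|a^*-c_k\|$, $\|b^*-c'\|$ and $\|c_l-c'\|$ are at most $e^{-k}$ for all values of the variables. The triangle inequality completes the proof. □

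**Theorem 3.1.** *Every Banach lattice with a UG norm and the SSP has the FPP.*

*Proof.* Let $T$ be a nonexpansive self-mapping of a nonempty bounded closed convex set $K$. It suffices to show that every such $K$ contains nonempty closed convex invariant subsets of arbitrarily small diameter. A nested sequence of these then shrinks to a fixed point.

Pass to a separable closed convex invariant subset, and translate and rescale so that $0\in K$ and $\operatorname{diam}K\le1$. The band generated by $K$ has a weak unit and, being a projection band, inherits the SSP. We are therefore in the setting of this section. Suppose that $d>0$.

*Step 1: an equilateral triple.* For $k_1<k_2<k_3$, put $a_i=c_{k_i}$, with the moves ordered as in Lemma 3.4. Any two of these arrays form an admissible pair. Write
$$\operatorname{LIM}=\lim_{k_1\to\mathcal U}\lim_{k_2\to\mathcal U}\lim_{k_3\to\mathcal U}\operatorname{Lim},$$
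which is again an ultrafilter limit. Then $\operatorname{LIM}\|a_i-a_{i'}\|=d$ for $i\ne i'$.

We record two facts. First, let $(a,b)$ be any admissible pair depending on $(k_1,k_2,k_3)$, with $\operatorname{LIM}\|a-b\|=d$. Lemma 3.3 gives $\operatorname{LIM}\|j(a-b)\|_1=0$. Hence, for functionals of norm at most one,
$$\operatorname{LIM}\langle a-b,\varphi\rangle>d-\delta\quad\Longrightarrow\quad\operatorname{LIM}\|\varphi\|_1\le\omega(\delta). \tag{3.4}$$

Second, suppose that $(a,b)$ is a split pair of $K$-valued arrays, where $a$ is determined by $k_i$ and $b$ by $k_{i'}$, with $i<i'$. Then
$$\lim_{L\to\infty}\operatorname{LIM}\|(|a|\wedge|b|-L)^+\|=0. \tag{3.5}$$
Indeed, in the second inequality of Lemma 2.2, let $k_{i'}\to\mathcal U$ and then $t\to\infty$. For each $k_i$ this gives
$$\lim_{k_{i'}\to\mathcal U}\sigma_L(a,b)\le\sup_{L\le t<\infty}\lim_{k_{i'}\to\mathcal U}\operatorname{Lim}\|b^{[L,t]}\|.$$
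The right side does not depend on $k_i$, and it tends to zero as $L\to\infty$ by Lemma 2.1(i).

*Step 2: the midpoint.* Put $m=(a_1+a_2)/2$, so that $\operatorname{LIM}\|m-a_3\|\le d$. We claim that, for some $h\in(0,1)$,
$$\operatorname{LIM}\|m-(1-h)a_3\|<d. \tag{3.6}$$
Suppose not, and let $\varphi=j(m-(1-h)a_3)$. The identities
$$m-(1-h)a_3=(1-h)(m-a_3)+hm=(m-a_3)+ha_3$$
give
$$\operatorname{LIM}\langle m,\varphi\rangle\ge d,\qquad \operatorname{LIM}\langle m-a_3,\varphi\rangle\ge d-h. \tag{3.7}$$
Thus $\operatorname{LIM}\langle a_1-a_3,\varphi\rangle\ge d-2h$, and (3.4) yields $\operatorname{LIM}\|\varphi\|_1\le\omega(3h)$. Since $|m|\le\frac12|a_1-a_2|+|a_1|\wedge|a_2|$, (2.2) gives
$$d\le d/2+L\omega(3h)+\operatorname{LIM}\|(|a_1|\wedge|a_2|-L)^+\|.$$
Letting $h\to0$ and then $L\to\infty$ contradicts (3.5). This proves the claim.

*Step 3: the contradiction.* Fix $h$ as in (3.6). With one new variable $n$, placed outermost in $\operatorname{Lim}$, put
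$$p=R_nm,\qquad v=R_n((1-h)a_3).$$
By (3.1) and (3.6),
$$\operatorname{LIM}\|p-a_i\|\le d/2\quad(i=1,2),\qquad \operatorname{LIM}\|p-v\|<d. \tag{3.8}$$
The pair $(p,a_3)$ is admissible, so (3.1) also gives $\operatorname{LIM}\|p-a_3\|=d$.

By (3.2), $\operatorname{LIM}\|p-(1-s)a_3\|\ge d$ for every $s\in(0,1)$. Let $\psi=j(p-(1-s)a_3)$. The argument for (3.7), followed by (3.4), shows that
$$\operatorname{LIM}\langle p,\psi\rangle\ge d,\qquad \operatorname{LIM}\|\psi\|_1\le\omega(2s).$$

Let $q$ be the pointwise median of $|a_1|,|a_2|,|v|$, that is, the maximum of their three pairwise minima. Any two of $a_1,a_2,v$ satisfy (3.5), so $\operatorname{LIM}\|(q-L)^+\|\to0$ as $L\to\infty$. At each point, two of these three functions have modulus at most $q$. Therefore
$$2|p|\le|p-a_1|+|p-a_2|+|p-v|+2q.$$
Integrating against $|\psi|$, we obtain
$$2d\le d+\operatorname{LIM}\|p-v\|+2L\omega(2s)+2\operatorname{LIM}\|(q-L)^+\|.$$
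Letting $s\to0$ and then $L\to\infty$ contradicts (3.8). Hence $d=0$.

*Step 4: small invariant sets.* Let $\varepsilon>0$. Since $d=0$, Lemma 2.3 gives an approximating array $a$ and a point $\bar x\in X$ with $\operatorname{Lim}\|a-\bar x\|<\varepsilon$. The set
$$\{x\in K:\operatorname{Lim}\|x-a\|\le2\varepsilon\}$$
contains every value of $a$ within distance $\varepsilon$ of $\bar x$, so it is nonempty. It is closed, convex and $T$-invariant, and its diameter is at most $4\varepsilon$. □

**Remark 3.1.** The three-term estimate in Step 3 adapts Lin's argument for weakly compact sets in spaces with an unconditional basis [20]; see also Borwein and Sims [21]. Small perturbations of approximate fixed points are used in [8], and compositions of resolvents at separated scales in [7]. Here weak compactness is replaced by minimization over split pairs and the cancellation in Lemma 3.2. We do not use the theorem of [7], which covers the reflexive case.

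## 4. Viscosity Approximation Method

We first remove reflexivity from the resolvent theorem of Reich [5] and Takahashi and Ueda [6]. We follow their minimization method, with Ekeland's principle [22] in place of weak compactness.

**Lemma 4.1.** *Let $X$ be a Banach space with a UG norm and the FPP. Assume (1.1) and $F=A^{-1}0\ne\emptyset$. For each $u\in C$, the strong limit $Qu=\lim_{\lambda\to\infty}J_\lambda^Au$ exists, and $Q$ is the sunny nonexpansive retraction of $C$ onto $F$.*

*Proof.* Let $\mu_n\to\infty$, $z_n=J^A_{\mu_n}u$ and $T=J_1^A$. The sequence $\{z_n\}$ is bounded, and $\|z_n-Tz_n\|\to0$ by (2.1). Accretivity gives
$$\|z_n-p\|^2\le\langle u-p,J(z_n-p)\rangle,\qquad p\in F. \tag{4.1}$$
The function $g(x)=\frac12\lim_{\mathcal U}\|z_n-x\|^2$ is continuous, convex and coercive, and $g\circ T\le g$ on $C$.

Fix $p_0\in F$. For $\varepsilon>0$, Ekeland's principle gives $p\in F$ with $g(p)\le g(p_0)$ that minimizes $G=g+\varepsilon\|\cdot-p\|$ over $F$. Every nonempty sublevel set of $G$ in $C$ is bounded, closed, convex and $T$-invariant, so it meets $F$. Hence $p$ minimizes $G$ over $C$.

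With $p_t=p+t(u-p)$ and $0<t<1$, the subdifferential inequality yields
$$\lim_{\mathcal U}\langle u-p,J(z_n-p_t)\rangle\le\frac{g(p)-g(p_t)}t\le\varepsilon\|u-p\|.$$
Let $t\to0$. By the UG property and (4.1), $2g(p)\le\varepsilon\|u-p\|$. The points $p$ are bounded independently of $\varepsilon$, so $\inf_Fg=0$.

A minimizing sequence for $g$ in $F$ is therefore Cauchy, and its limit $\bar p\in F$ is a strong cluster point of $\{z_n\}$. By (4.1),
$$\langle u-\bar p,J(p-\bar p)\rangle\le0,\qquad p\in F.$$
This inequality has at most one solution $\bar p\in F$, and it characterizes the sunny nonexpansive retraction. Since $\{\mu_n\}$ was arbitrary, the lemma follows. □

The next lemma is a variant of an argument of Reich and Shafrir [23].

**Lemma 4.2.** *Let $A$ be accretive in any Banach space, let $\{y_n\}$ be bounded, and let $v_n\in Ay_n$. If $\inf_n\lambda_n>0$ and $e_n:=y_{n-1}-y_n-\lambda_nv_n\to0$, then $v_n\to0$.*

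*Proof.* The sequence $\{\lambda_nv_n\}$ is bounded. Accretivity gives $\|y_n-y_{n-1}\|\le\|\lambda_nv_{n-1}+e_n\|$, whence $\|v_n\|\le\|v_{n-1}\|+o(1)$.

Suppose that $\|v_{n_k}\|\to r:=\limsup_n\|v_n\|>0$. Then $\|v_{n_k-i}\|\to r$ for each $i\ge0$. After passing to a diagonal subsequence,
$$\lambda_{n_k-i}\to\mu_i\in[\inf_n\lambda_n,\infty),\qquad \|y_{n_k-i}-y_{n_k-l}\|\to D_{i,l}.$$
In particular, $D_{i,i+1}=r\mu_i$. Accretivity at $y_m,y_n$, with parameter $\lambda_m\lambda_n/(\lambda_m+\lambda_n)$, gives in the limit
$$(\mu_i+\mu_l)D_{i,l}\le\mu_lD_{i+1,l}+\mu_iD_{i,l+1}.$$
Together with the triangle inequality, this proves $D_{i,l}=r(\mu_i+\dots+\mu_{l-1})$ by induction on $l-i$. That is impossible for a bounded sequence. □

**Theorem 4.1.** *Let $X$ be a Banach space with a UG norm and the FPP; in particular, $X$ may be any Banach lattice with a UG norm and the SSP. Under (1.1) and (1.3), the following are equivalent for the sequence (1.2):*

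(i) *$A^{-1}0\ne\emptyset$;*

(ii) *$\{x_n\}$ is bounded;*

(iii) *$\{x_n\}$ converges strongly.*

*The limit is the unique $\tilde x\in A^{-1}0$ with $\tilde x=Qf(\tilde x)$.*

*Proof.* If $p\in A^{-1}0$, induction gives
$$\|x_n-p\|\le\max\{\|x_0-p\|,\ \|f(p)-p\|/(1-\alpha)\}.$$
Thus (i) implies (ii). Clearly (iii) implies (ii).

Assume (ii), and put $y_n=J^A_{\lambda_n}x_n$ and $v_n=(x_n-y_n)/\lambda_n\in Ay_n$. By (1.2), $\{y_n\}$ is bounded and $x_{n+1}-y_n\to0$. Lemma 4.2 gives $v_n\to0$, so $\|y_n-J_1^Ay_n\|\to0$. For large $r$, the set $\{x\in C:\limsup_n\|x-y_n\|\le r\}$ is nonempty, bounded, closed, convex and $J_1^A$-invariant. The FPP gives (i).

Let $\tilde x$ be the fixed point of the contraction $Qf$, and put $u=f(\tilde x)$ and $z_\lambda=J^A_\lambda u$. By accretivity,
$$\langle u-z_\lambda,J(y_n-z_\lambda)\rangle\le\lambda\|v_n\|\,\|y_n-z_\lambda\|.$$
Let $n\to\infty$ and then $\lambda\to\infty$. Since $z_\lambda\to\tilde x$ and $x_{n+1}-y_n\to0$, the UG property gives $\limsup_n\gamma_n\le0$, where $\gamma_n=\langle u-\tilde x,J(x_{n+1}-\tilde x)\rangle$. Finally,
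$$\begin{aligned}\|x_{n+1}-\tilde x\|^2&\le\|\alpha_n(f(x_n)-u)+(1-\alpha_n)(y_n-\tilde x)\|^2+2\alpha_n\gamma_n\\&\le(1-(1-\alpha)\alpha_n)\|x_n-\tilde x\|^2+2\alpha_n\gamma_n.\end{aligned}$$
Because $\sum_n\alpha_n=\infty$, this recursion forces $x_n\to\tilde x$ [24, Lemma 2.5]. □

**Remark 4.1.** Theorems 3.1 and 4.1 prove Theorem 1.2. A uniformly convex lattice has finite cotype, so the lattice case of Theorem 1.1 is included.

## 5. Consequences and Examples

**Corollary 5.1.** *Let $X$ be a Banach lattice with the SSP and a weak unit, for instance a separable lattice of finite cotype. There are equivalent UG lattice norms on $X$, arbitrarily close to the given norm, for which $X$ has the FPP and the conclusions of Theorem 4.1 hold.*

*Proof.* The SSP is unaffected by an equivalent lattice renorming, so we only need UG lattice norms. Such renormings go back to [25]; we include a construction.

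Represent $X$ as a function lattice. Let $\|\cdot\|_M$ be the Luxemburg norm for $M(s)=\sqrt{1+s^2}-1$, which is equivalent to $\|\cdot\|_1$. On $X^*$ put
$$N_*(\varphi)^2=\|\varphi\|^2+\varepsilon\|\varphi\|_M^2.$$
The inclusion $X^*\to L^1$ is weak*-to-weak continuous. Hence $N_*$ is dual to a lattice norm $N$ on $X$, which approaches the given norm as $\varepsilon\to0$.

Suppose that $N_*(\varphi_n)=N_*(\psi_n)=1$ and $N_*(\varphi_n+\psi_n)\to2$. Every subsequence has a further subsequence along which the $M$-norms of $\varphi_n$, $\psi_n$ and $(\varphi_n+\psi_n)/2$ have a common limit $r$. If $r>0$, then, since $M$ is Lipschitz,
$$\int\Big(M(\varphi_n/r)+M(\psi_n/r)-2M\big((\varphi_n+\psi_n)/(2r)\big)\Big)\to0.$$
Strict convexity of $M$ and boundedness in $L^1$ give $\varphi_n-\psi_n\to0$ in measure. This also holds if $r=0$. By order continuity of $X$, a bounded sequence in $X^*$ that is null in measure is weak* null. Thus $N_*$ is weak* uniformly rotund, which is equivalent to $N$ being UG [16, Theorem II.6.7]. □

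The weak unit cannot be omitted, because $\ell^1(\Gamma)$ has no renorming with the FPP when $\Gamma$ is uncountable [26].

**Example 5.1.** (a) On $L^1[0,1]$, consider the lattice norm
$$N_\varepsilon(x)^2=\inf_{v\in L^2}\big(\|x-v\|_1^2+\varepsilon^{-1}\|v\|_2^2\big),$$
a renorming of the type used by Borwein and Fitzpatrick [27]. We have $N_\varepsilon\le\|\cdot\|_1\le\sqrt{1+\varepsilon}\,N_\varepsilon$. For $v\in L^2$, the parallelogram law gives
$$N_\varepsilon(x+hv)^2+N_\varepsilon(x-hv)^2\le2N_\varepsilon(x)^2+2h^2\varepsilon^{-1}\|v\|_2^2.$$
Thus $N_\varepsilon$ is UG, and $(L^1[0,1],N_\varepsilon)$ has the FPP for every $\varepsilon>0$.

(b) Give $L\log L[0,1]$ the Luxemburg norm for $M(s)=|s|\log(1+|s|)$. This space is rearrangement invariant and does not contain $c_0$. For $\|x\|=1$ and bounded $v$, differentiation gives
$$\langle v,j(x)\rangle=\frac{\int vM'(x)}{1+\int x^2/(1+|x|)}.$$
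Both $M'$ and $s\mapsto s^2/(1+|s|)$ are Lipschitz, so the norm is UG and the space has the FPP. By contrast, it fails the FPP in the Orlicz norm [26].

In two classical classes, we obtain a characterization.

**Corollary 5.2.** *Let $X$ have a UG norm. Suppose that $X$ has a $1$-unconditional basis or is a rearrangement invariant space on $[0,1]$. The following are equivalent:*

(i) *$X$ contains no isomorphic copy of $c_0$;*

(ii) *$X$ has the FPP;*

(iii) *every bounded sequence generated by (1.2), under (1.1) and (1.3), converges strongly.*

*Proof.* Theorems 3.1 and 4.1 give (i) ⇒ (ii) ⇒ (iii). Applying (iii) to $A=I-T$ on a bounded set, with $\lambda_n=1$, gives (ii).

If (i) fails, $X$ contains disjoint positive vectors $e_i$ equivalent to the basis of $c_0$ [18, Section 1.c]. On the set $\{\sum\xi_ie_i:\xi\in c_0,\ 0\le\xi_i\le1\}$, the mapping $\xi_i\mapsto(1-2^{-i})\xi_i+2^{-i}$ is nonexpansive for the lattice norm and has no fixed point. So (ii) fails. □

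**Example 5.2.** A UG lattice norm alone does not ensure convergence, even if a zero exists. Let $\nu$ be the smooth norm on $\mathbb R^2$ with unit ball $\{(y,t):y^2+((|t|-1)^+)^2\le1\}$. Note that $\nu(y,t)=|y|$ when $|t|\le|y|$. On $X=\mathbb R\oplus c_0$, put
$$\|(y,z)\|^2=\inf_{v\in\ell^2}\big(\nu(y,\|z-v\|_\infty)^2+\|v\|_2^2\big).$$
This lattice norm is UG. Indeed, for directions in the dense subspace $\mathbb R\oplus\ell^2$, this follows from the continuous differentiability of $\nu^2$ and the parallelogram law.

Define $A(y,z)=\big(0,(2^{-i}(z_i-y))_i\big)$. Its resolvents are
$$J_\lambda^A(y,z)=\big(y,(\tau_iz_i+(1-\tau_i)y)_i\big),\qquad \tau_i=(1+2^{-i}\lambda)^{-1}.$$
For $v\in\ell^2$, we have $\|\tau v\|_2\le\|v\|_2$ and
$$\|\tau z+(1-\tau)y-\tau v\|_\infty\le\max\{\|z-v\|_\infty,|y|\}.$$
Thus $\|J^A_\lambda\|\le1$, so $A$ is $m$-accretive. Its only zero is $0$.

Take $f\equiv x_0=(1,0)$, $\lambda_n=1$ and $\alpha_n=1/(n+1)$. The iterates are bounded and all have first coordinate $1$. Since a limit would be a zero of $A$, they do not converge. These data satisfy all the hypotheses of [1, Theorem 3.2], so that statement needs an additional assumption on $X$. By Theorem 4.1, the FPP is such an assumption.

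## 6. Conclusion

In a Banach lattice with the subsequence splitting property, a uniformly Gâteaux differentiable norm implies the fixed point property. Under (1.1) and (1.3), bounded VAM iterates then converge strongly, without any prior knowledge that a zero exists. This applies to arbitrarily small perturbations of the norm of $L^1[0,1]$.

Corollary 5.2 shows that, for uniformly Gâteaux differentiable spaces that have a $1$-unconditional basis or are rearrangement invariant on $[0,1]$, the only obstruction is a copy of $c_0$. We do not know whether this holds for all uniformly Gâteaux differentiable Banach lattices, since our proof of Lemma 2.2 needs the splitting property.
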